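# Linear Sketches Nearly Match the Error of One-way Protocols under the Uniform Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

This note sharpens the main theorem of Sanyal's "One-way Communication and Linear Sketching for Uniform Distribution" (ECCC TR16-174, Comment 2). For uniform inputs, that theorem turns a $c$-bit one-way protocol for $f^+(x,y)=f(x\oplus y)$ with error $\epsilon$ into a linear sketch for $f$ of dimension $O_\delta(c)$ and error $(2+\delta)\epsilon$. It is therefore vacuous once $\epsilon\ge\frac14$. We remove the factor 2. For every total function $f$ with finite range and all $\epsilon,\delta>0$, we obtain a sketch of dimension at most $(1+1/\delta)c$ whose error on uniform inputs is at most $(1+\delta)\epsilon$.

For each fixed $\epsilon\in(0,\frac12)$, an overhead of order $1/\delta$ is necessary as $\delta\to0$, and at $\delta=0$ the gap can be exponential. With information cost in place of communication, we find for every $\delta>0$ the best leading constant valid for all $\epsilon$, for both worst-case and expected sketch dimension. The proof treats Bob's error on a fixed message as a weighted count of linear equations violated by Alice's input, and analyses this count by induction over affine subspaces.

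---

The following measures are those of Kannan, Mossel and Yaroslavtsev (ECCC TR16-174), extended to any finite range $R$. We write $+$ for $\oplus$, and $\chi_S(x)=(-1)^{S\cdot x}$.

**Definition 1.** Let $f:\mathbb F_2^n\to R$. A *sketch of dimension $d$* consists of $d$ parities and a decoder that guesses $f(z)$ from their values at $z$. Let $\epsilon_d(f)$ be the least error probability of such a sketch for uniform $z$, and put
$$D^{lin,U}_\epsilon(f)=\min\{d:\epsilon_d(f)\le\epsilon\}.$$
Let $D^{\to,U}_\epsilon(f^+)$ be the least $c$ for which a deterministic one-way protocol with messages in $\{0,1\}^c$ computes $f^+$ with error at most $\epsilon$ on uniform inputs.

For Boolean $f$, Sanyal's Theorem 8 states that
$$D^{lin,U}_{2\epsilon/\Delta}(f)\le\frac{D^{\to,U}_\epsilon(f^+)}{k(1-\Delta)}\qquad(0<\Delta<1),\tag{1}$$
where $k\in(0,1)$ is an absolute constant. The argument was incorporated into the paper of Kannan, Mossel, Sanyal and Yaroslavtsev (CCC 2018), and we know of no published improvement of the factor 2.

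For real outputs and *squared* error, Yaroslavtsev and Zhou (arXiv:1907.00524, Proposition 2.6 and Theorem 2.7) obtain error $(1+\delta)\epsilon$ with overhead $4/\delta$, for $\delta\le1$. Passing from error probability to squared error and back costs the factor 2 in (1), so we work with error probability throughout. The sources of our other ideas are listed at the end.

The information-cost bounds use a standard form of the Gibbs variational inequality. Here and below, $\log$ has base 2.

**Fact 2.** Let $x$ be uniform on $\mathbb F_2^n$ and jointly distributed with a finitely valued random variable $M$. For each $m$, let $G_m:\mathbb F_2^n\to(0,\infty)$ have uniform average at most $B$. Then
$$\mathbb E\log G_M(x)\le I(x;M)+\log B.$$

This is Jensen's inequality applied to $\mathbb E\log\big(2^{-n}G_M(x)/\Pr[x\mid M]\big)$.

## 1 Notation

Throughout, $f:\mathbb F_2^n\to R$ is a total function, $\epsilon>0$, and $\epsilon_d=\epsilon_d(f)$. Unless stated otherwise, $x$ and $y$ are independent and uniform. We write $t_+=\max(t,0)$, and $h$ is the binary entropy function.

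Affine subspaces are nonempty, and $\mathbb E_W$ denotes the average over an affine subspace $W$. A *hyperplane of $W$* is an affine subspace of $W$ containing exactly half of its points.

A possibly randomized protocol consists of a finitely valued message $M$, with $(x,M)$ independent of $y$, and functions $b_m:\mathbb F_2^n\to R$. Bob answers $b_M(y)$. Any coins that Bob sees are counted as part of $M$. For each message $m$ and *every* $x$, including those on which Alice never sends $m$, define
$$e_m(x)=\Pr_y[b_m(y)\ne f(x+y)].$$
The error of the protocol is $\mathbb E\,e_M(x)$.

We use two further measures.

- The information cost $IC^{\to,U}_\epsilon(f^+)$ is the infimum of $I(x;M)$ over protocols with error at most $\epsilon$. It is at most $D^{\to,U}_\epsilon(f^+)$.
- $A^{lin,U}_\epsilon(f)$ is the least expected dimension of a random sketch whose average error is at most $\epsilon$. It is at most $D^{lin,U}_\epsilon(f)$.

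Call $e:\mathbb F_2^n\to[0,\infty)$ a *penalty* if $e(x)=\sum_S g_S(\chi_S(x))$ for some functions $g_S:\{+1,-1\}\to[0,\infty)$. On any affine subspace, a penalty is a weighted count of violated linear equations.

**Claim 3.** Let $e$ be a penalty and $W$ an affine subspace. There are weights $w_0,\dots,w_\ell\ge0$ and hyperplanes $H_1,\dots,H_\ell$ of $W$, possibly with $\ell=0$, such that
$$e(x)=w_0+\sum_{i=1}^{\ell}w_i\mathbf 1[x\notin H_i]\qquad(x\in W).$$
In particular, $\mathbb E_We=w_0+\frac12\sum_{i\ge1}w_i$.

**Proof.** If $\chi_S$ is constant on $W$, the term $g_S(\chi_S)$ contributes only to $w_0$. Otherwise $\chi_S$ splits $W$ into two hyperplanes. Let $H$ be one on which the term takes its minimum. On $W$ the term equals $\min g_S+(\max g_S-\min g_S)\mathbf 1[x\notin H]$. Now sum over $S$. $\square$

## 2 Relating Communication Cost to Linear Sketch Complexity

We need only two properties of the functions $e_m$.

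**Theorem 4.** For every protocol and every message $m$:

1. $e_m$ is a penalty.
2. $\mathbb E_We_m\ge\epsilon_k$ for every affine subspace $W$ of codimension $k$.

**Proof.** For $r\in R$, let $f_r$ and $b_{m,r}$ be the indicator functions of $\{f=r\}$ and $\{b_m=r\}$. Then
$$
\begin{aligned}
e_m(x)&=\frac12\sum_{r\in R}\mathbb E_y\big(f_r(x+y)-b_{m,r}(y)\big)^2\\
&=\sum_S\frac12\sum_{r\in R}\big(\widehat{f_r}(S)\chi_S(x)-\widehat{b_{m,r}}(S)\big)^2&&\text{(Parseval in }y).
\end{aligned}\tag{2}
$$
The term indexed by $S$ is a nonnegative function of $\chi_S(x)$. This proves part 1.

For part 2, write $W=\{x:Lx=v\}$ with $L:\mathbb F_2^n\to\mathbb F_2^k$ linear and surjective. Draw $x$ uniformly from $W$, draw $y$ uniformly and independently, and let $z=x+y$. Then $z$ is uniform. Given $z$, the vector $y$ is uniform on $L^{-1}(Lz+v)$, a set that depends only on $Lz$.

A decoder that sees $Lz$ can therefore sample $y$ from this set and output $b_m(y)$. Its error is exactly $\mathbb E_We_m$. Fixing its coins gives a sketch of dimension $k$ with no larger error. $\square$

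The next claim is the main step. A penalty with large average on every subspace of small codimension can be small only on exponentially few inputs.

**Claim 5.** Let $e$ be a penalty, $a>0$, and $d\ge0$ an integer. Suppose that $\mathbb E_We\ge a$ for every affine subspace $W$ of codimension at most $d$. Then
$$\mathbb E_x\Big(2-\frac{e(x)}a\Big)_+^{d+1}\le1 .$$

**Proof.** Put $\psi=(2-e/a)_+$, with the convention $\psi^0=1$. We show by induction on $j=0,\dots,d+1$ that
$$\mathbb E_W\psi^j\le1\qquad\text{whenever }\operatorname{codim}W\le d+1-j.\tag{3}$$
The case $j=0$ is trivial, and the case $j=d+1$ is the claim.

Let $j\ge1$ and $\operatorname{codim}W\le d+1-j$. By assumption, $\bar e:=\mathbb E_We\ge a$. Take the representation from Claim 3. On $W$ we have
$$\phi:=2-\frac e{\bar e}=\frac1{\bar e}\Big(w_0+\sum_{i\ge1}w_i\mathbf 1_{H_i}\Big)\ge0 .$$
Since $e\ge0$ and $\bar e\ge a$, we also have $\phi\ge2-e/a$. Hence $\psi\le\phi$ on $W$, and
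$$
\begin{aligned}
\mathbb E_W\psi^j&\le\mathbb E_W[\phi\,\psi^{j-1}]\\
&=\frac1{\bar e}\Big(w_0\,\mathbb E_W\psi^{j-1}+\sum_{i\ge1}\frac{w_i}2\,\mathbb E_{H_i}\psi^{j-1}\Big)\\
&\le\frac1{\bar e}\Big(w_0+\sum_{i\ge1}\frac{w_i}2\Big)&&\text{(by (3) for }j-1)\\
&=1&&\text{(Claim 3).}
\end{aligned}
$$
The induction hypothesis applies because $W$ and all the $H_i$ have codimension at most $d+2-j$. $\square$

**Theorem 6 (main theorem).** Let $f:\mathbb F_2^n\to R$ and $c=D^{\to,U}_\epsilon(f^+)$. For every integer $d\ge0$,
$$\epsilon\ \ge\ \big(2-2^{c/(d+1)}\big)\,\epsilon_d(f).$$

**Proof.** We may assume that $a:=\epsilon_d>0$. Take a deterministic protocol $M=M(x)\in\{0,1\}^c$ with error at most $\epsilon$, and put $\psi_m=(2-e_m/a)_+$. Since $\epsilon_k\ge\epsilon_d$ for $k\le d$, Theorem 4 and Claim 5 give
$$\mathbb E_x\psi_m(x)^{d+1}\le1\qquad\text{for every }m.\tag{4}$$
Therefore
$$
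\begin{aligned}
2-\frac\epsilon a&\le\mathbb E_x\psi_{M(x)}(x)\\
&\le\Big(\mathbb E_x\psi_{M(x)}(x)^{d+1}\Big)^{1/(d+1)}&&\text{(Jensen)}\\
&\le\Big(\sum_m\mathbb E_x\psi_m(x)^{d+1}\Big)^{1/(d+1)}\\
&\le2^{c/(d+1)}&&\text{(by (4)).}
\end{aligned}
$$
Rearranging gives the stated bound. $\square$

**Corollary 7.** For every $f:\mathbb F_2^n\to R$ and all $\epsilon,\delta>0$,
$$D^{lin,U}_{(1+\delta)\epsilon}(f)\ \le\ \frac{D^{\to,U}_\epsilon(f^+)}{\log\big(1+\frac{\delta}{1+\delta}\big)}\ \le\ \Big(1+\frac1\delta\Big)D^{\to,U}_\epsilon(f^+).$$

**Proof.** Let $\gamma=\log(1+\frac\delta{1+\delta})$ and $d=\lfloor c/\gamma\rfloor$. Then $2-2^{c/(d+1)}\ge2-2^\gamma=\frac1{1+\delta}$, so Theorem 6 gives $\epsilon_d\le(1+\delta)\epsilon$. The second inequality holds because $\log(1+t)\ge t$ on $[0,1]$. $\square$

Corollary 7 also improves (1) throughout the range of (1). At error $2\epsilon/\Delta$, our overhead is at most $1/(1-\Delta/2)$. This is smaller than $1/(k(1-\Delta))$ and stays below 2 as $\Delta\to1$.

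The corollary applies near error $\frac12$ as well. For $0<\eta<\frac12$, take $\delta=\eta/(1-2\eta)$. A $c$-bit protocol with error $\frac12-\eta$ then yields a sketch of dimension at most $c/\eta$ and error at most $\frac12-\frac\eta2$.

**Remark 8.** Theorem 6 and Corollary 7 hold over any finite abelian group, with characters in place of parities. Replace affine subspaces of codimension at most $k$ by nonempty joint level sets $W$ of at most $k$ characters.

Part 2 of Theorem 4 still holds, because the values of these characters at $z$ determine the coset $z-W$. The terms of (2) take the form $g=|\alpha\chi-\beta|^2$. On $W$, a character is either constant or has mean zero, so $0\le g\le2\mathbb E_Wg$. Thus $\phi=\sum_g(2\mathbb E_Wg-g)/\bar e$ has mean 1 on $W$ and is a nonnegative combination of indicators of level sets of single characters. The induction in Claim 5 then goes through unchanged.

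## 3 Relating Information Cost to Linear Sketch Complexity

Sanyal's proof uses the length of the message only to bound the information it carries. Our argument also works in that generality.

**Theorem 9.** For every $f:\mathbb F_2^n\to R$ and all $\epsilon,\delta>0$,
$$D^{lin,U}_{(1+\delta)\epsilon}(f)\le\Big(1+\frac1\delta\Big)\big(IC^{\to,U}_\epsilon(f^+)+1\big).$$

**Proof.** Take any protocol with error at most $\epsilon$. Let $I=I(x;M)$ and $d=\lfloor(1+1/\delta)(I+1)\rfloor$. It suffices to show that $a:=\epsilon_d\le(1+\delta)\epsilon$, so assume $a>0$.

Define $\psi_m$ as before. Inequality (4) holds for every protocol, so $G_m=\max(1,\psi_m)^{d+1}$ has uniform average at most 2. For $t\ge0$ we have $\log\max(1,2-t)\ge1-t$. Fact 2 now gives
$$(d+1)\Big(1-\frac\epsilon a\Big)\le\mathbb E\log G_M(x)\le I+1 .$$
By the choice of $d$, this implies $1-\epsilon/a\le\delta/(1+\delta)$, that is, $a\le(1+\delta)\epsilon$. $\square$

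For expected dimension we use a counterpart of Claim 5 that takes all codimensions into account.

**Claim 10.** Let $e$ be a penalty and $N$ a real number. Suppose that $\mathbb E_We\ge\frac12(N-\operatorname{codim}W)$ for every affine subspace $W$. Then, for all $\beta\ge0$,
$$\mathbb E_x\exp(-\beta e(x))\le u(\beta)^N,\qquad\text{where }u(\beta)=\frac{1+\exp(-\beta)}2 .$$

**Proof.** Let $Z_W(\beta)=\mathbb E_W\exp(-\beta e)$. We show that $Z_W\le u^{N-\operatorname{codim}W}$ by induction on $\dim W$.

Fix $W$, put $s=N-\operatorname{codim}W$, and take the representation from Claim 3. By induction, $Z_{H_i}\le u^{s-1}$ for every $i$. When $\dim W=0$ there are no $H_i$, so what follows also covers the base case. Differentiating in $\beta$,
$$-Z_W'=\mathbb E_W[e\exp(-\beta e)]=w_0Z_W+\sum_{i\ge1}w_i\Big(Z_W-\frac12Z_{H_i}\Big).$$
Note that $\frac12<u\le1$ and $u'=-(u-\frac12)$. At any $\beta$ where $Z_W\ge u^s$,
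$$
\begin{aligned}
-Z_W'&\ge w_0u^s+\sum_{i\ge1}w_i\,u^{s-1}\big(u-\tfrac12\big)\\
&\ge\Big(2w_0+\sum_{i\ge1}w_i\Big)u^{s-1}\big(u-\tfrac12\big)&&\text{(since }u\ge2u-1)\\
&\ge s\,u^{s-1}\big(u-\tfrac12\big)&&\text{(since }2\mathbb E_We\ge s)\\
&=-(u^s)'.
\end{aligned}
$$
Thus $F=Z_W-u^s$ satisfies $F(0)=0$, and $F'\le0$ wherever $F\ge0$. If $F(\beta_1)>0$ for some $\beta_1$, then $F$ would be nonincreasing from its last zero before $\beta_1$ up to $\beta_1$, a contradiction. Hence $F\le0$. $\square$

For $\delta>0$, define
$$\kappa(\delta)=\max_{0\le p\le\frac1{2(1+\delta)}}\ \frac{1-2(1+\delta)p}{1-h(p)} .$$

**Theorem 11.** For every $f:\mathbb F_2^n\to R$ and all $\epsilon,\delta>0$,
$$A^{lin,U}_{(1+\delta)\epsilon}(f)\le\kappa(\delta)\cdot IC^{\to,U}_\epsilon(f^+).$$

**Proof.** Write $\epsilon'=(1+\delta)\epsilon$ and $A=A^{lin,U}_{\epsilon'}(f)$, and assume $A>0$. The number $A$ is the minimum of $\sum_kq_kk$ over probability vectors $(q_0,\dots,q_n)$ with $\sum_kq_k\epsilon_k\le\epsilon'$. This linear program is feasible because $\epsilon_n=0$. By duality there is $\lambda\ge0$ such that
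$$k+\lambda(\epsilon_k-\epsilon')\ge A\qquad(0\le k\le n).$$
The case $k=0$ shows that $\lambda>0$. Put $N=A+\lambda\epsilon'$ and $p=\lambda\epsilon/(2N)$. Then
$$\lambda\epsilon_k\ge N-k\qquad\text{and}\qquad A=N\big(1-2(1+\delta)p\big).\tag{5}$$
In particular, $0<p<\frac1{2(1+\delta)}$.

Take any protocol with error at most $\epsilon$. By Theorem 4 and (5), each penalty $\frac\lambda2e_m$ satisfies the hypothesis of Claim 10. Choose $\beta=\ln\frac{1-p}p$, so that $u(\beta)=\frac1{2(1-p)}$. Apply Fact 2 with $G_m=\exp(-\beta\lambda e_m/2)$ and $B=u(\beta)^N$. Since $\frac\lambda2\mathbb E\,e_M(x)\le pN$, we get
$$I(x;M)\ge-pN\log\frac{1-p}p+N\log\big(2(1-p)\big)=N\big(1-h(p)\big).$$
Together with (5), this gives $A\le\kappa(\delta)\,I(x;M)$. $\square$

## 4 Tightness of the Bounds

All the examples are Boolean. For $1\le N\le2^r$, identify $\{1,\dots,N\}$ with a subset of $\mathbb F_2^r$. Define the padded address function on $n=r+N$ bits by
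$$f_{r,N}(i,t)=\begin{cases}t_i&\text{if }i\in\{1,\dots,N\},\\0&\text{otherwise,}\end{cases}\qquad i\in\mathbb F_2^r,\ t\in\mathbb F_2^N .$$

**Claim 12.** For every $\eta>0$,
$$D^{lin,U}_\eta(f_{r,N})\ge A^{lin,U}_\eta(f_{r,N})\ge N-2^{r+1}\eta.$$

**Proof.** Consider a sketch of dimension $d$, and reveal $i$ to its decoder for free. The decoder then knows $i$ and the values of $d$ fixed linear forms in $t$. At most $d$ coordinates of $t$ lie in the span of these forms. Every other coordinate is independent of the decoder's view, and is guessed wrongly with probability $\frac12$ when addressed. The error is therefore at least $(N-d)/2^{r+1}$. This bound is linear in $d$, so it can be averaged over a random sketch. $\square$

**Theorem 13.** Fix $\epsilon\in(0,\frac12)$. In each case below there are Boolean functions $f$ on $n\to\infty$ bits with the stated properties.

1. For fixed $\delta>0$ and $\epsilon\le p<\frac1{2(1+\delta)}$,
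$$D^{\to,U}_\epsilon(f^+)\le\big(1-h(p)+o(1)\big)n,\qquad A^{lin,U}_{(1+\delta)\epsilon}(f)\ge\big(1-2(1+\delta)p-o(1)\big)n .$$
2. At equal error, $D^{\to,U}_\epsilon(f^+)\le\log n+O_\epsilon(1)$ and $D^{lin,U}_\epsilon(f)=\Omega(\sqrt n)$.
3. For fixed $\delta>0$ with $(1+\delta)\epsilon<\frac12$,
$$IC^{\to,U}_\epsilon(f^+)\le\Big(\frac\delta{1+\delta}+o(1)\Big)n,\qquad D^{lin,U}_{(1+\delta)\epsilon}(f)\ge(1-o(1))n .$$

**Proof.** The first two parts use $f_{r,N}$ with $r\to\infty$. Alice, holding $(i,t)$, sends $i$ and an approximation $\tilde t$ of $t$. Bob, holding $(i',t')$, outputs $f_{r,N}(i+i',\tilde t+t')$. The address $i+i'$ is uniform and independent of $t$. The error is therefore $2^{-r}\,\mathbb E\operatorname{dist}(t,\tilde t)$, where $\operatorname{dist}$ is Hamming distance.

*Part 1.* Let $N=\lfloor2^r\epsilon/p\rfloor\le2^r$, so that $n=(1+o(1))N$. A Hamming ball of radius $\lfloor pN\rfloor$ has $V=2^{(h(p)-o(1))N}$ points. If $\lceil N2^N/V\rceil$ such balls are placed at random, some point is uncovered with probability at most $2^N\exp(-N)<1$.

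Fix such a covering, and let $\tilde t$ be the centre nearest to $t$. The cost is $(1-h(p)+o(1))n$, and the error is at most $pN/2^r\le\epsilon$. Since $2^r\epsilon<p(N+1)$, Claim 12 gives
$$A^{lin,U}_{(1+\delta)\epsilon}(f_{r,N})\ge N-2(1+\delta)p(N+1).$$

*Part 2.* Let $T=2^{r+1}\epsilon$ and $N=\lfloor T+\sqrt T/2\rfloor$. For large $r$ we have $T\le N\le2^r$. Let $\tilde t$ be the nearer of the two constant vectors, so that the cost is $r+1=\log n+O_\epsilon(1)$.

For a sum $X$ of $N$ independent uniform signs, Hölder's inequality gives
$$\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}\ge\sqrt{N/3}\ge\frac{\sqrt T}2.$$
Hence $\mathbb E\operatorname{dist}(t,\tilde t)=(N-\mathbb E|X|)/2\le T/2$, and the error is at most $\epsilon$. By Claim 12, $D^{lin,U}_\epsilon(f_{r,N})\ge N-T=\Omega(\sqrt n)$.

*Part 3.* Let $\eta=n^{-1/2}$, $k=\lceil3\log n\rceil$ and $\alpha=(1+\delta)\epsilon+2\eta$. For large $n$ we have $\alpha\le\frac12$. Choose the values of $f$ independently, each equal to 1 with probability $\alpha$.

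By Hoeffding's inequality, the density of ones on a given $k$-dimensional affine subspace lies outside $[\alpha-\eta,\alpha+\eta]$ with probability at most $2\exp(-2n^2)$. There are at most $2^{n(k+1)}$ such subspaces. For large $n$ we can therefore fix an $f$ whose density lies in this interval on all of them. The same then holds on every larger affine subspace, since it is a disjoint union of $k$-dimensional ones.

On each level set of $n-k$ parities, both values of $f$ have frequency at least $\alpha-\eta>(1+\delta)\epsilon$. Thus $D^{lin,U}_{(1+\delta)\epsilon}(f)>n-k$.

For the protocol, Alice sends $x$ with probability $q=1-\epsilon/(\alpha+\eta)$, and otherwise sends a blank symbol. Bob answers correctly in the first case and answers 0 in the second. The error is at most $(1-q)(\alpha+\eta)=\epsilon$, and $I(x;M)=qn=(\frac\delta{1+\delta}+o(1))n$. $\square$

Let $K(\epsilon,\delta)$ be the least constant $K$ such that $D^{lin,U}_{(1+\delta)\epsilon}(f)\le K\cdot D^{\to,U}_\epsilon(f^+)$ for all Boolean $f$.

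**Corollary 14.**

1. For $\epsilon\in(0,\frac12)$ and $0<\delta\le\frac{1-2\epsilon}{1+2\epsilon}$, we have $\frac1{4\delta}\le K(\epsilon,\delta)\le1+\frac1\delta$. For fixed $\epsilon\in(0,\frac12)$ and $\delta\to0$,
$$\Big(\frac12-o(1)\Big)\frac{\ln2}\delta\le K(\epsilon,\delta)\le(1+o(1))\frac{\ln2}\delta .$$
2. The factor $1+1/\delta$ in Theorem 9 cannot be lowered for any $\epsilon,\delta>0$ with $(1+\delta)\epsilon<\frac12$.
3. For each $\delta>0$, $\kappa(\delta)$ is the smallest factor for which Theorem 11 holds for all $\epsilon$.

**Proof.** The upper bounds in part 1 come from Corollary 7. For the lower bounds, use Theorem 13(1) with $p=\frac{1-\delta}{2(1+\delta)}\ge\epsilon$. This gives $K(\epsilon,\delta)\ge\delta/(1-h(p))$. We have $1-h(p)\le(1-2p)^2\le4\delta^2$, and $1-h(p)=(1+o(1))\,2\delta^2/\ln2$ as $\delta\to0$.

Part 2 follows from Theorem 13(3). Part 3 follows from Theorem 13(1) with $\epsilon=p$, as $p$ ranges over $(0,\frac1{2(1+\delta)})$. $\square$

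We have not closed the factor of 2 between the asymptotic bounds on $K(\epsilon,\delta)$.

**Acknowledgement:** Several ideas used here come from earlier work.

- Fixing Alice's message and applying Parseval's identity in Bob's input is the first step of Sanyal's proof.
- Claim 5 rests on the fact that a product of nonnegative functions of single parities is a nonnegative combination of indicators of affine subspaces. Lee (arXiv:1508.07109) uses such Riesz products to prove Bloom's variant of Chang's lemma. His Theorem 2.5, combined with Theorem 4 above, would give an additive-error analogue of Corollary 7 with weaker constants.
- The induction in Claim 5 resembles Karger's contraction argument for counting small cuts (SODA 1993), and its extension to linear codes by Khanna, Putterman and Sudan (SODA 2024).
- Claim 10 is in the spirit of Samorodnitsky's bounds on weight distributions (arXiv:1809.09696).
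- The covering protocol in Theorem 13 is essentially the classical random access code of Ambainis, Nayak, Ta-Shma and Vazirani (JACM 2002). The weakness of linear encoders behind Claim 12 goes back to Ancheta (see Wu, arXiv:2608.22837).
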